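# ONE ROTATION SUFFICES: AN ELEMENTARY PROOF OF LOCAL NON-IDENTIFIABILITY IN MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How little is needed to prove that spectrum and gradient alignment do not determine the benefit of Muon's polar update? Anonymous (2027) proves this for generic Hessians using matrix exponentials, the implicit function theorem, and a specially constructed self-adjoint operator. We prove the same theorem, with the same hypotheses and constants, without any of them. One $2\times2$ identity shows that a single plane rotation restores exact alignment, with an angle given by the quadratic formula. One orthogonality relation shows that the exceptional Hessians are the symmetric matrices with certain entries equal to zero. We also obtain the accompanying preference reversal by exchanging two diagonal entries.

## 1 INTRODUCTION

Muon replaces a momentum matrix by an approximation to its polar factor (Jordan et al., 2024). Anonymous (2027), which we call the source paper, compares the exact polar update with an equally long update proportional to the momentum. Its main theorem concerns rotations that fix the spectrum, the polar factor, and the gradient alignment. For Hessians outside a subspace of known codimension, such rotations change the loss gap between the two updates at a specified rate.

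Two parts of that theorem take work: constructing a curve along which alignment is exactly constant, and computing the codimension. This note asks: *can the curve and the exceptional subspace simply be written down?*

Both can. A plane rotation changes a diagonal matrix only inside a $2\times2$ block. If the correcting rotation acts directly on the diagonal matrix of singular values, exact alignment is therefore one scalar quadratic equation. Also, every admissible velocity is orthogonal to the update being rotated. The relevant curvatures are therefore off-diagonal entries of the Hessian in a suitable orthonormal basis.

The note gives three simplifications:

- **A curve in closed form.** A product of plane rotations and one square root replace the commutator equations, matrix exponentials, and implicit function theorem (Section 4 and Appendix A.2).
- **A codimension read from coordinates.** Counting zero entries replaces the auxiliary operator and the surjectivity argument (Appendix A.3).
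- **A reversal in integer arithmetic.** The companion example needs only diagonal matrices and three integer loss values (Appendix A.1).

## 2 Related work

**Muon and curvature.** Gonon et al. (2026) show on quadratics that the shape of the Hessian spectrum can reverse the ranking of Muon and gradient descent. Sengupta et al. (2026) give a criterion for improving Muon's step by reweighting singular directions at fixed norm. The two theorems below are due to the source paper, whose proofs are the only ones we know. We keep its plan of moving in a tangent direction and then correcting one scalar. We also keep its final Taylor estimate. Our contribution is the way the correction and the dimension count are carried out.

**Rotations with a prescribed effect.** Using one plane rotation to set a diagonal entry of a symmetric matrix is classical (Bendel & Mickey, 1978; Chan & Li, 1983; Dhillon et al., 2005). The closest calculation to ours is Lemma 2.1 of Chen & Li (2024). It uses the same rationalized quadratic root, and observes that the angle has the order of the defect when the off-diagonal entry is nonzero. We reduce the alignment constraint to this calculation and apply it along a curve.

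**Motion on matrix manifolds.** Plane rotations are standard coordinate moves on the orthogonal group (Shalit & Chechik, 2013). One could also obtain the curve from general results on orbits and regular level sets (see Absil et al., 2008, for background). That route places the implicit function theorem inside a citation. The proof here invokes no result from any of these works.

## 3 Spectrum and alignment leave the advantage undetermined

We first fix notation, following the source paper, and then state its two theorems.

### 3.1 Two updates of equal length

All matrix inner products and norms are Frobenius, and Hessians carry the induced operator norm. Let $L$ be a twice continuously differentiable loss on $\mathbb R^{m\times n}$, with gradient $G$ and Hessian $H$ at a state $W$. A candidate of rank $r\ge1$ with compact singular value decomposition $M=U\Sigma V^\top$ determines

$$P=UV^\top,\qquad D=\frac{\sqrt r}{\|\Sigma\|}\,\Sigma=\operatorname{diag}(d_1,\dots,d_r),\qquad C=UDV^\top .$$

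The polar update $P$ and the comparator $C$ both have norm $\sqrt r$. The *alignment* of an update $X$ is $\langle G,X\rangle$. For a step size $\eta>0$, the *advantage* of $P$ over $X$ is

$$\mathcal A(X)=L(W-\eta X)-L(W-\eta P).$$

For orthogonal $R$, the candidate $(UR)\Sigma(VR)^\top$ has the same singular values and polar factor as $M$. Its comparator is $URDR^\top V^\top$. This family is the *fixed-polar fiber*.

### 3.2 The reversal and the local theorem

**Theorem 1** (Preference reversal; Anonymous, 2027, Theorem 1)**.** *For some strictly convex quadratic loss, state, and step $\eta>0$, one fixed-polar fiber contains two candidates with equal gradient alignments and advantages of opposite sign. The two comparators and their common polar update all lower the loss.*

Our example is

$$L(X)=20\operatorname{tr}X+\operatorname{tr}\!\big(X\operatorname{diag}(3,1)X^\top\big),\qquad C_+=\tfrac15\operatorname{diag}(7,1),\qquad C_-=\tfrac15\operatorname{diag}(1,7), \tag{1}$$

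with $W=0$ and $\eta=5$. The advantages are $88$ and $-8$ (Appendix A.1).

For the main theorem, write $\operatorname{sym}X=(X+X^\top)/2$, let $\Pi$ denote orthogonal projection, and put

$$E=\operatorname{sym}(U^\top GV),\qquad F=\operatorname{sym}(U^\top H[C]V),$$

$$\mathcal S_D=\{B=B^\top: B_{ij}=0\text{ whenever }d_i=d_j\},\qquad E_D=\Pi_{\mathcal S_D}E,$$

$$\mathcal T_D=\mathcal S_D\cap E_D^\perp,\qquad F_T=\Pi_{\mathcal T_D}F .$$

**Theorem 2** (Generic local non-identifiability; Anonymous, 2027, Theorem 2)**.** *Let $U,D,V,W,G$ be given, and suppose that $s=\dim\mathcal S_D\ge2$ and $E_D\ne0$.*

*(a) The self-adjoint operators $H$ with $F_T=0$ form a linear subspace of codimension $s-1$ among all self-adjoint operators on $\mathbb R^{m\times n}$.*

*(b) If $F_T\neq0$, the fiber contains a smooth curve of comparators $C(t)$, defined near $t=0$, with $C(0)=C$, $\|\dot C(0)\|=1$, and $\langle G,C(t)\rangle$ constant. If $L$ is quadratic with gradient $G$ and Hessian $H$ at $W$, then*

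$$\frac{d}{dt}\mathcal A(C(t))\Big|_{t=0}=\eta^2\|F_T\|>0 .$$

*(c) Suppose instead that $L$ is twice continuously differentiable, has the same $G$ and $H$ at $W$, and has a $\rho$-Lipschitz Hessian on the segment from $W$ to $W-\eta C$. Along the same curve, the derivative at zero is within $\rho\eta^3r/2$ of $\eta^2\|F_T\|$.*

Rectangular matrices, deficient rank, and repeated singular values are all allowed, and none needs a separate case in the proof.

## 4 Exact alignment is a quadratic equation

The curve comes from one identity. For $i\ne j$, let $Q_{ij}(u)$ rotate the $(e_i,e_j)$ plane by the angle $\arctan u$ and fix the other coordinates. Then

$$Q_{ij}(u)\,D\,Q_{ij}(u)^\top=D+\frac{d_i-d_j}{1+u^2}\begin{pmatrix}-u^2&u\\ u&u^2\end{pmatrix}_{ij}, \tag{2}$$

where the subscript places the block in rows and columns $i,j$, in that order, with zeros elsewhere.

We use (2) twice. To first order, it moves only the entries $(i,j)$ and $(j,i)$, so $s$ rotations produce any velocity in $\mathcal S_D$. For a velocity in $\mathcal T_D$, they leave an alignment defect $f=O(t^2)$. One more rotation, placed next to $D$, turns this defect into

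$$f+\frac{2bu+cu^2}{1+u^2},$$

where $b$ and $c$ do not depend on $u$. The hypothesis $E_D\ne0$ provides a plane with $b>0$, and the quadratic formula gives a zero $u=O(t^2)$. This correction restores alignment without changing the initial velocity.

Table 1 compares the two proofs, and Appendix A gives every step.

*Table 1: What each proof uses.*

| Step | Source paper | This note |
|---|---|---|
| Prescribed velocity | Commutator equation and matrix exponential | Identity (2) to first order |
| Exact alignment | Second commutator and exponential; implicit function theorem | Identity (2) and the quadratic formula |
| Codimension | Three-term operator, surjectivity, and rank–nullity | $s-1$ matrix entries are zero |
| Derivative | Taylor estimate | The same estimate |
| Reversal | Rotations by $\pm\pi/8$; losses involving $\sqrt2$ | A swap; integer losses |

## 5 Conclusion

Both the curve and the exceptional subspace can be written down. The curve is a product of $s+1$ plane rotations with explicit angles, and the exceptional Hessians form a coordinate subspace. Theorem 2 thus needs only orthonormal bases, the quadratic formula, and elementary calculus.

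## AI USE STATEMENT

An AI system derived the proofs and wrote this note. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendix A proves both theorems in full. No claim depends on numerical computation.

## A PROOFS

We check the example, construct the curve, and then prove the main theorem.

### A.1 THE REVERSAL

*Proof of Theorem 1.* The loss in (1) is strictly convex because $\operatorname{diag}(3,1)$ is positive definite. Take $C_\pm$ themselves as the candidates. They have norm $\sqrt2$ and polar factor $P=I$. They are conjugate by a quarter turn, so they lie in one fiber. Since $G=20I$, both have alignment $32$. Finally,

$$L(0)=0\;>\;L(-5C_+)=-12\;>\;L(-5P)=-100\;>\;L(-5C_-)=-108 .\qquad\square$$

### A.2 THE CURVE

To verify (2), note that on the $(e_i,e_j)$ plane $D$ equals $d_jI+(d_i-d_j)e_ie_i^\top$. Conjugation by $Q_{ij}(u)$ fixes the first term. In the second, it replaces $e_i$ by $(e_i+ue_j)/\sqrt{1+u^2}$. Expanding gives (2).

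**Lemma 3** (Exact alignment)**.** *If $E_D\ne0$ and $B\in\mathcal T_D$, there is a smooth orthogonal $R(t)$, defined near zero, with $R(0)=I$ and*

$$R(t)DR(t)^\top=D+tB+O(t^2),\qquad \langle E,R(t)DR(t)^\top\rangle=\langle E,D\rangle .$$

*Proof.* Taking the factors in any fixed order, set

$$S(t)=\prod_{d_i>d_j}Q_{ij}\!\left(\frac{tB_{ij}}{d_i-d_j}\right).$$

Each factor is $I$ at $t=0$, so their first-order effects add, and (2) gives $SDS^\top=D+tB+O(t^2)$. Since $\langle E,B\rangle=\langle E_D,B\rangle=0$, the defect $f(t)=\langle E,SDS^\top-D\rangle$ is $O(t^2)$.

Because $E_D\neq0$, some pair $p,q$ has $(d_p-d_q)E_{pq}\ne0$. Exchange $p$ and $q$ if necessary to make this number positive. Define smooth functions of $t$ by

$$\widetilde E=S^\top ES,\qquad b=(d_p-d_q)\widetilde E_{pq},\qquad c=(d_p-d_q)(\widetilde E_{qq}-\widetilde E_{pp}).$$

For $R=SQ_{pq}(u)$, pairing (2) with $\widetilde E$ gives

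$$\langle E,RDR^\top-D\rangle=f+\frac{2bu+cu^2}{1+u^2}.$$

This vanishes when $(f+c)u^2+2bu+f=0$. We take the root

$$u(t)=\frac{-f}{b+\sqrt{b^2-f(f+c)}}, \tag{3}$$

which is also valid when $f+c=0$. Since $b(0)>0$ and $f(0)=0$, the radicand and the denominator are positive near zero. Hence $u$ is smooth and $u=O(t^2)$. It follows that $R=S+O(t^2)$, so $RDR^\top=D+tB+O(t^2)$. $\square$

### A.3 THE CODIMENSION AND THE DERIVATIVE

*Proof of Theorem 2.* The map $B\mapsto UBV^\top$ preserves inner products. Every $B\in\mathcal T_D$ is symmetric with zero diagonal, so $Y=UBV^\top$ satisfies

$$\langle C,Y\rangle=\langle D,B\rangle=0,\qquad \langle G,Y\rangle=\langle E_D,B\rangle=0,\qquad \langle H[C],Y\rangle=\langle F_T,B\rangle. \tag{4}$$

*Part (a).* Since $E_D\ne0$, the space $\mathcal T_D$ has an orthonormal basis $B_1,\dots,B_{s-1}$. By (4), the matrices $Y_0=C/\sqrt r$ and $Y_k=UB_kV^\top$ are orthonormal. Extend them to an orthonormal basis of $\mathbb R^{m\times n}$. In this basis the self-adjoint operators are exactly the symmetric matrices $(h_{kl})$. By (4) again, $F_T=0$ means

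$$h_{1,0}=\dots=h_{s-1,0}=0 .$$

These are $s-1$ distinct entries below the diagonal, so the codimension is $s-1$.

*Parts (b) and (c).* Apply Lemma 3 to $B=F_T/\|F_T\|$, and set $C(t)=UR(t)DR(t)^\top V^\top$. This fiber curve starts at $C$ with unit velocity $Y=UBV^\top$. Its alignment $\langle G,C(t)\rangle=\langle E,RDR^\top\rangle$ is constant.

The fundamental theorem of calculus gives $\nabla L(W-\eta C)=G-\eta H[C]-Z$, where

$$Z=\eta\int_0^1\big(\nabla^2L(W-\tau\eta C)-H\big)[C]\,d\tau .$$

By the chain rule and (4),

$$\frac{d}{dt}\mathcal A(C(t))\Big|_{t=0}=-\eta\langle\nabla L(W-\eta C),Y\rangle=\eta^2\|F_T\|+\eta\langle Z,Y\rangle .$$

For a quadratic loss $Z=0$, which proves (b). Under the Lipschitz hypothesis,

$$|\eta\langle Z,Y\rangle|\le\eta^2\int_0^1\rho\,\tau\eta\,\|C\|^2\,d\tau=\frac{\rho\eta^3r}{2},$$

which proves (c). $\square$
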